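# SHARP DETERMINANT BOUNDS ON THE COST OF MINIMAX TILTING FOR TRUNCATED NORMAL AND STUDENT-*t* DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimax tilting simulates a normal or student-*t* vector conditioned on a rectangle and estimates the probability of that rectangle. We bound its cost from both sides, for a fixed order of the variables, in every dimension $d$ and for every positive definite scale matrix. In the normal case, the worst expected number of rejection trials over all rectangles is exactly the square root of the largest principal minor of the rescaled covariance. With $\nu\geqslant1$ degrees of freedom, it is larger by a factor of at most $e\sqrt{(\nu+d)/\pi}$. For an individual rectangle with uniformly active constraints (one-sided, and with $\nu$ bounded, in the student case), a determinant at the saddle point gives the cost up to constant factors and powers. A further determinant gives the worst relative second moment of the estimator up to an absolute power, and up to powers of $\nu+d$ in the student case.

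## 1 INTRODUCTION

Let $\mathbf Y\in\mathbb R^d$ be a centered normal vector, or a centered student-*t* vector with $\nu\geqslant1$ degrees of freedom, with positive definite scale matrix $\Sigma$. Let $K=\prod_kK_k$, where $K_k=[l_k,u_k]$ and $-\infty\leqslant l_k<u_k\leqslant\infty$. Many statistical procedures need the probability
$$\ell=\mathbb P(\mathbf Y\in K),$$
or exact draws of $\mathbf Y$ given $\mathbf Y\in K$; see Genz and Bretz (2009). Minimax tilting supplies both. It is due to Botev (2017) for the normal law and to Botev and L'Ecuyer (2015) for the student law.

Its efficiency theory fixes $d$ and $\Sigma$ and moves $K$ to infinity along a ray. In that regime Botev (2017) proves bounded or vanishing relative error for the normal law. Botev and L'Ecuyer (2015) conjecture bounded relative error for the student law, and Botev and Chen (2022) prove a result of this type. For growing dimension, Ridgway (2016) shows that the variance of the untilted estimator explodes for a first-order autoregression.

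These results do not explain the most striking experiments of Botev and L'Ecuyer (2015), in which the dimension grows and the limits stay fixed. For one matrix, half of all proposals are accepted in dimension 150, although $\ell\approx10^{-190}$. For other matrices, thousands of proposals are needed in dimension 100.

Our aim is to identify what the cost depends on. We obtain three results, none of which restricts the condition number of $\Sigma$.

1. We find the worst acceptance probability over all rectangles, exactly for the normal law and within a factor $O(\sqrt{\nu+d})$ for the student law.
2. We bound the acceptance probability of each individual rectangle (one-sided in the student case) from above and below. When the constraints are uniformly active, the logarithms of the bounds agree up to constant factors, apart from an additive $O(\nu)$ in the student case.
3. We bound the worst relative variance over all rectangles from above and below. The lower bound holds for every choice of tilting parameter.

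The starting point is that the minimax tilt *centers* a family of one-dimensional log-concave densities. The first result then follows from the Gaussian saturation theorem of Nakamura and Tsuji (2025). Mulgund (2026) also centers truncated factors by tilting in order to apply a Gaussian inequality, for a different purpose. The other two results take more work. We separate the large singular values of a triangular matrix from the small ones, and show that each large one costs only its logarithm.

Section 2 rewrites the method in centered form, Section 3 states the theorems, and Section 4 gives examples. The proofs are in the appendices. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $c_\delta,C_\delta$ depend only on $\delta$.

## 2 THE TILTED PROPOSAL AND ITS SADDLE POINT

### 2.1 The Method

Let $L$ be the lower Cholesky factor of $\Sigma$. Dividing the $k$-th constraint by $L_{kk}$ does not change the algorithm, so **we assume $L_{kk}=1$ for all $k$**. We also absorb $\nu^{-1/2}$ into $K$. Then
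$$\ell=\mathbb P(L\mathbf Z\in RK),$$
where $\mathbf Z$ has the standard normal density $\phi$ and the independent variable $R$ has the $\chi_\nu$ density $f_\nu$. In the normal case $R\equiv1$ and all radial terms are omitted. When both cases appear together, a subscript 0 on $\ell,\psi,\tau,\rho$ marks the normal case. We write $n=\nu+d$.

The matrix
$$B=I-L^{-1}$$
is strictly lower triangular, and $\mathbf y=L\mathbf z$ is equivalent to $\mathbf z=\mathbf y-B\mathbf y$. Let $\mathsf{TN}_J(\theta,1)$ denote $\mathsf N(\theta,1)$ truncated to $J$. The proposal draws $R\sim\mathsf{TN}_{(0,\infty)}(\eta,1)$, with density $g_\eta$. It then draws, for $k=1,\dots,d$,
$$Y_k\sim\mathsf{TN}_{RK_k}(\theta_k,1),\qquad \theta=\mu+B\mathbf Y .$$
With $P_k(r,\theta)=\Phi(ru_k-\theta)-\Phi(rl_k-\theta)$, the log-likelihood ratio is
$$\psi(r,\mathbf z;\eta,\mu)=\ln\frac{f_\nu(r)}{g_\eta(r)}+\frac{|\mu|^2}2-\mathbf z^\top\mu+\sum_k\ln P_k(r,\theta_k).$$
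It is concave in $(r,\mathbf z)$, convex in $(\eta,\mu)$, and has a unique saddle point (Botev and L'Ecuyer 2015, Theorem 3.1; Botev 2017, Lemma 3.1). We mark the saddle point with stars.

We measure cost by
$$\tau=\frac{e^{\psi^*}}{\ell},\qquad \rho(\eta,\mu)=\frac{\mathbb E\,e^{2\psi}}{\ell^2}.$$
Here $\tau$ is the expected number of proposals per exact draw, and $\rho-1$ is the relative variance of the estimator $e^\psi$. Put $\rho^*=\rho(\eta^*,\mu^*)$ and $\rho^{\rm opt}=\inf_{\eta,\mu}\rho(\eta,\mu)$. Then $1\leqslant\rho^{\rm opt}\leqslant\rho^*\leqslant\tau$.

### 2.2 The Centered Form

The saddle point is always a stationary point. To see this, let $\mathcal S(J)=\inf_\lambda\ln\int_Je^{\lambda x}\phi(x)\,\mathrm dx\leqslant0$. Completing squares gives
$$\inf_{\eta,\mu}\psi=\text{const}+(\nu-1)\ln r-\frac{r^2+|\mathbf z|^2}{2}+\mathcal S((-r,\infty))+\sum_k\mathcal S(rK_k-y_k).$$
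The quantity $\mathcal S(J)$ tends to $-\infty$ as an endpoint of $J$ approaches 0. When 0 is interior to $J$, the infimum is attained at a $\lambda$ that depends smoothly on the endpoints. The displayed function therefore has an interior maximum, and $\nabla\psi=\mathbf0$ there.

Let $(\lambda_k',\lambda_k)$ be the gradient of $\ln P_k$ at $(r^*,\theta_k^*)$. Stationarity gives
$$\mathbf y^*=\theta^*+\lambda,\qquad \mu^*=(L-I)^\top\lambda,\qquad\lambda=\Sigma^{-1}\mathbf y^*. \tag{1}$$
It also shows that $r^*$ is the mean of $g_{\eta^*}$ and that $y_k^*$ is the mean of $\mathsf{TN}_{r^*K_k}(\theta_k^*,1)$.

Set $\xi=\mathbf y-\mathbf y^*$ and $\mathbf t=B\xi$. Let $D_k(r,t)\geqslant0$ be the excess of the convex function $-\ln P_k(r,\theta^*_k+t)$ over its tangent plane at $(r^*,0)$. At the minimax tilt the linear terms of $\psi$ cancel, and
$$\psi-\psi^*=-D_0(r)-D(r,\mathbf t),\qquad D(r,\mathbf t)=\sum_{k=1}^dD_k(r,t_k), \tag{2}$$
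where $D_0(r)=(\nu-1)(r/r^*-1-\ln(r/r^*))\geqslant0$. The derivative $\partial_t^2D_k$ is one minus a truncated normal variance, so it lies in $[0,1]$.

Define the jointly log-concave functions
$$w_k(r,x)=\frac{e^{-\lambda_kx-\lambda_k^2/2-\lambda'_k(r-r^*)}}{P_k(r^*,\theta_k^*)}\,\mathbb I\{x+y_k^*\in rK_k\},\qquad w(r,\xi)=\prod_kw_k(r,\xi_k).$$
Given $r$ and the earlier coordinates, the proposal density of $\xi_k$ is $\phi(x-t_k)w_k(r,x)e^{D_k(r,t_k)}$. Hence
$$\int\phi(x-t)w_k(r,x)\,\mathrm dx=e^{-D_k(r,t)}\leqslant1. \tag{3}$$
In particular, $q_k=\phi\,w_k(r^*,\cdot)$ is a probability density **with mean zero**. Let $v_k\in(0,1]$ be its variance, and put $V=\mathrm{diag}(v_k)$ and $q=\prod_kq_k$.

The pair $(\mathbf z^*,\mu^*)$ is also the saddle point of the normal problem for the rectangle $r^*K$. Therefore
$$\frac1{\tau_0(r^*K)}=\int\phi(\xi-B\xi)\,w(r^*,\xi)\,\mathrm d\xi=\mathbb E_q\exp\left(-\tfrac12\xi^\top(\Sigma^{-1}-I)\xi\right). \tag{4}$$

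## 3 THE COST OF MINIMAX TILTING

For a matrix $T$ with singular values $s_1(T)\geqslant s_2(T)\geqslant\cdots$, write
$$\|T\|_p^p=\sum_is_i(T)^p,\qquad\Delta_p(T)=\sum_i\ln\left(1+s_i(T)^p\right).$$
Thus $\Delta_2(T)=\ln\det(I+T^\top T)$ and $\Delta_4(T)=\ln\det(I+(T^\top T)^2)$.

### 3.1 Exact Simulation in the Worst Case

Let $\Sigma_S$ be the principal submatrix indexed by $S$, with $\det\Sigma_\emptyset=1$, and put
$$M=\max_{S\subseteq\{1,\dots,d\}}\sqrt{\det\Sigma_S}.$$
Before the rescaling of Section 2.1, this reads $M=\max_S\sqrt{\det\Sigma_S}\big/\prod_{k\in S}L_{kk}$.

**Theorem 3.1** (Worst Acceptance Probability). *In the normal case, $\sup_K\tau=M$. In the student case with $\nu\geqslant1$,*
$$\max\{M,\;c\sqrt n\}\leqslant\sup_K\tau\leqslant e\sqrt{n/\pi}\;M .$$

The proof is in Appendix A. Hadamard's inequality and $\Sigma_{kk}\geqslant1$ give $M^2\leqslant\prod_k\Sigma_{kk}$. So in the normal case, the acceptance probability is never less than the square root of the determinant of the correlation matrix.

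Since $\rho^*\leqslant\tau$, the theorem gives the bounded relative error conjectured by Botev and L'Ecuyer (2015), with an explicit constant that holds for all rectangles at once. It also turns their upper bound into a bracket:
$$\frac{e^{\psi^*}}{e\sqrt{n/\pi}\;M}\leqslant\ell\leqslant e^{\psi^*}. \tag{5}$$

### 3.2 Exact Simulation for a Given Rectangle

In the normal case let $N=BV^{1/2}$. In the student case with $K=[\mathbf l,\infty)$ and $\mathbf l\in\mathbb R^d$, let $v_0$ be the variance of $g_{\eta^*}$ and let
$$N=\big[-\sqrt{v_0}\,L^{-1}\mathbf l,\;\;BV^{1/2}\big].$$
In both cases $N$ is available once the saddle point has been computed. Call constraint $k\geqslant1$ *$\delta$-active* if $v_k\leqslant1-\delta$.

**Theorem 3.2** (Acceptance Probability of a Given Rectangle). *Let $0<\delta<1$, and let $m$ be the number of constraints that are not $\delta$-active. In the normal case, for every rectangle,*
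$$c_\delta\sum_{i>2m}\ln\left(1+s_i(N)^2\right)\leqslant\ln\tau\leqslant C\,\Delta_2(N).$$
*In the student case with $\nu\geqslant1$ and $K=[\mathbf l,\infty)$, the same holds with $C(\nu-1)$ added to the right-hand side.*

The proof is in Appendix C. Consider a family of problems with $m=0$, with $\delta$ fixed and, in the student case, with $\nu$ bounded. The acceptance probability then stays away from zero **if and only if** $\|N\|_2$ is bounded. The cost is polynomial in $d$ if and only if $\det(I+N^\top N)$ is.

The condition $m=0$ is automatic under negative correlation. Suppose that all off-diagonal entries of $\Sigma$ are nonpositive and that $K=[\mathbf l,\infty)$ with $\mathbf l\geqslant\mathbf0$. The Cholesky recursion shows that $L-I$ has nonpositive entries, and hence so does $B$. Since $\lambda\geqslant\mathbf0$ and $\mathbf y^*\geqslant\mathbf0$, equation (1) gives $\theta^*=\mu^*+B\mathbf y^*\leqslant\mathbf0$. Every truncation point is thus at or beyond the mode, so $v_k\leqslant1-2/\pi$.

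### 3.3 Estimation in the Worst Case

**Theorem 3.3** (Worst Relative Variance). *Let $\Delta=\Delta_4(B)$. In the normal case,*
$$e^{c\Delta}\leqslant\sup_K\rho^{\rm opt}\leqslant\sup_K\rho^*\leqslant e^{C\Delta}.$$
*In the student case with $\nu\geqslant1$,*
$$\max\{e^{c\Delta},\;c\sqrt n\}\leqslant\sup_K\rho^{\rm opt}\leqslant\sup_K\rho^*\leqslant\frac{e^2n}{\pi}\,e^{C\Delta}.$$

The proof is in Appendix D. The constants are absolute. The theorem therefore covers nearly singular matrices, and any mixture of very short sides, remote sides and almost vacuous constraints.

The minimax rule was proposed as a heuristic substitute for minimizing the variance. Theorem 3.3 shows that its worst relative second moment is bounded by a fixed polynomial in that of the variance-minimizing tilt.

## 4 EXAMPLES

The matrices in the first two examples are those of Botev and L'Ecuyer (2015), given before rescaling. Both have condition number of order $d$.

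**Example 4.1** (Negative Correlation). Let $\Sigma^{-1}=I+\mathbf1\mathbf1^\top$, up to an immaterial scalar. Then $\det\Sigma_S=1-|S|/(d+1)$ and $L_{kk}^2=(d+1-k)/(d+2-k)$. Among sets of size $j$, the last $j$ indices are extremal, so
$$M^2=\max_j\frac{(j+1)(d+1-j)}{d+1}\leqslant\frac{(d+2)^2}{4(d+1)}.$$
For fixed $\nu$, every rectangle therefore needs $O(d)$ proposals on average.

For $d=150$, $\nu=10$ and the region $[-1,\infty)^d$, Botev and L'Ecuyer (2015) report the upper bound $2.85\times10^{-10}$, the estimate $9.29\times10^{-11}$, and the lower bound $1.29\times10^{-27}$. Inserting their upper bound in (5) gives $\ell\geqslant2.3\times10^{-12}$.

On the positive orthant the cost does not grow at all. Integration by parts gives $v_k+\lambda_ky_k^*=1$. By (1), $y_k^*(\Sigma^{-1}\mathbf y^*)_k\leqslant1$, and this inequality is unaffected by rescaling. In the original units it implies $y_k^*\sum_iy_i^*\leqslant1$, and hence $\sum_k(y^*_k)^2\leqslant1$.

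A log-concave law on $(0,\infty)$ has standard deviation at most its mean. Jensen's inequality in (4) therefore yields, in the original units,
$$\ln\tau_0\leqslant\tfrac12\sum_k(y_k^*)^2\,(2-L_{kk}^{-2})\leqslant\tfrac12 .$$
On a cone the radial part of $\psi$ separates, so $\tau/\tau_0$ depends only on $\nu$. This explains why the acceptance probability in their Table 2 does not decay.

**Example 4.2** (Positive Correlation). Let $\Sigma=(1-\alpha)I+\alpha\mathbf1\mathbf1^\top$ with $0<\alpha<1$. Since $L_{kk}^2\geqslant1-\alpha$, we have $M^2\leqslant1+d\alpha/(1-\alpha)$. For fixed $\alpha$ and $\nu$, again $\tau=O(d)$ on every rectangle.

**Example 4.3** (Estimation Is Easier Than Simulation). In the normal case, let $Y_1=Z_1$ and $Y_k=d^{-1/4}Y_{k-1}+Z_k$. Then $\Delta_4(B)\leqslant1$, so the relative error is bounded uniformly in $d$ and $K$. Taking $S$ to be the even indices gives $M^2\geqslant(1+d^{-1/2})^{\lfloor d/2\rfloor}$. Some rectangles thus need $e^{c\sqrt d}$ proposals per exact draw.

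## 5 CONCLUDING REMARKS

The worst-case cost of minimax tilting is controlled by explicit determinants, however rare the event is. Small singular values of $B$ enter the bound for simulation through their squares, and the bound for estimation through their fourth powers. Large ones enter both through their logarithms.

The lower bounds in Theorems 3.1 and 3.3 keep the order of the variables fixed while $K$ varies, and an order chosen after seeing $K$ may do better. Theorem 3.2 applies to whichever order is used. We have not optimized the absolute constants. It remains open whether, in the normal case, the rectangles that are extremal for $\tau$ also give the exact supremum of $\rho^*$ when $S$ is chosen suitably.

## APPENDIX A: PROOF OF THEOREM 3.1

We use the following case of Nakamura and Tsuji (2025, Theorem 2.4).

*Let $Q$ be a symmetric matrix. Consider product densities $q=\prod_kq_k$ in which each $q_k$ has mean zero and $q_k/\phi$ is log-concave. The infimum of $\mathbb E_q\exp(\xi^\top Q\xi)$ over these densities equals its infimum over $q_k=\mathsf N(0,v_k)$ with $0<v_k\leqslant1$.*

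**The normal case.** For Gaussian factors, the right-hand side of (4) is $\det(I+V(\Sigma^{-1}-I))^{-1/2}$. The determinant is affine in each $v_k$, so its maximum over $[0,1]^d$ is at a vertex. If $v_k=0$ on $S$ and $v_k=1$ elsewhere, it equals $\det(\Sigma^{-1})_{S^c}$. This is $\det\Sigma_S$, by Jacobi's identity and $\det\Sigma=1$. Hence $\tau_0\leqslant M$.

Let $K^\varepsilon$ have sides $[-\varepsilon,\varepsilon]$ for $k\in S$ and $\mathbb R$ for $k\notin S$. By symmetry $\mathbf y^*=\mu^*=\mathbf0$, so as $\varepsilon\downarrow0$,
$$\tau_0(K^\varepsilon)=\frac{(2\Phi(\varepsilon)-1)^{|S|}}{\ell_0(K^\varepsilon)}\longrightarrow\sqrt{\det\Sigma_S}. \tag{6}$$

**The student upper bound.** We have
$$\ell=\int_K\int_0^\infty f_\nu(r)\,r^d\phi(rL^{-1}\mathbf x)\,\mathrm dr\,\mathrm d\mathbf x .$$
For fixed $\mathbf x$, the integrand $F(r)$ is proportional to the density of
$$\chi_n\big/\sqrt{1+\mathbf x^\top\Sigma^{-1}\mathbf x}. \tag{7}$$
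Stirling's lower bound gives
$$\frac{\sup_rrF(r)}{\int F}=\frac{(n/e)^{n/2}}{2^{n/2-1}\Gamma(n/2)}\leqslant\sqrt{n/\pi}.$$
Integrating over $\mathbf x$ yields $r^*f_\nu(r^*)\ell_0(r^*K)\leqslant\sqrt{n/\pi}\,\ell$.

The density $g_{\eta^*}$ is log-concave with mean $r^*$. Jensen's inequality and the maximum entropy property of the exponential law give $\ln g_{\eta^*}(r^*)\geqslant\mathbb E\ln g_{\eta^*}(R)\geqslant-\ln(er^*)$. Since $e^{\psi^*}=f_\nu(r^*)\,\tau_0(r^*K)\,\ell_0(r^*K)/g_{\eta^*}(r^*)$, we conclude that
$$\tau(K)\leqslant e\sqrt{n/\pi}\;\tau_0(r^*K). \tag{8}$$

**The student lower bound $M$.** For each $r$, the normal saddle value for $rK$ is at most $\sup_{\mathbf z}\psi_0(\mathbf z;\mu^*)$. Hence $f_\nu(r)\tau_0(rK)\ell_0(rK)\leqslant e^{\psi^*}g_{\eta^*}(r)$, and so
$$1/\tau(K)\leqslant\int g_{\eta^*}(r)\,\tau_0(rK)^{-1}\,\mathrm dr .$$
For $K^\varepsilon$ we have $0\leqslant\lambda_k'\leqslant1/r^*$. Stationarity in $r$ then gives $0\leqslant\eta^*\leqslant(n-1)/r^*$. Since $r^*\geqslant\eta^*$, it follows that $\eta^*\leqslant\sqrt n$. The laws $g_{\eta^*}$ are therefore tight as $\varepsilon\downarrow0$, and (6) gives $\sup_K\tau\geqslant M$.

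**The student lower bound $c\sqrt n$.** Let $K$ be a sufficiently small cube far from the origin. By (7), there is an interval $J\subset(-\infty,0)$ of length $C/\sqrt n$ that contains $\ln R$ with probability at least $1/2$ under the target law.

For all $\eta$ and all $r\leqslant1$ we have $rg_\eta(r)\leqslant e$. Indeed, if $\eta\leqslant1$ then $g_\eta\geqslant g_\eta(r)/e$ on $(0,r)$, and if $\eta>1$ then $g_\eta<1$. So every proposal gives the event $\{\ln R\in J\}$ probability at most $C/\sqrt n$. By the Cauchy–Schwarz inequality,
$$\tau\geqslant\rho^{\rm opt}\geqslant c\sqrt n. \tag{9}$$
This completes the proof. ∎

## APPENDIX B: SEPARATING THE LARGE SINGULAR VALUES

Write $h$ for differential entropy and $\mathrm{KL}$ for relative entropy. Besides the log-concavity of marginals (Prékopa 1973), we use four standard facts.

**(F1)** We have $\ln\int e^F\geqslant h(\mathbf X)+\mathbb EF(\mathbf X)$, with equality when $\mathbf X$ has density proportional to $e^F$. Equivalently, $\mathbb E_pF\leqslant\mathrm{KL}(p\|\pi)+\ln\mathbb E_\pi e^F$.

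**(F2)** Suppose $\pi$ is $\alpha$-strongly log-concave, meaning that $\pi(\mathbf x)e^{\alpha|\mathbf x|^2/2}$ is log-concave. Then
$$\mathrm{Var}_\pi F\leqslant\frac{\mathbb E_\pi|\nabla F|^2}\alpha,\qquad\frac\alpha2W_2^2(p,\pi)\leqslant\mathrm{KL}(p\|\pi)\leqslant\frac{\mathbb E_p|\nabla\ln(p/\pi)|^2}{2\alpha},$$
where $W_2$ is the Wasserstein distance (Bakry, Gentil, and Ledoux 2014).

**(F3)** A real log-concave variable $X$ with standard deviation $\sigma>0$ has density at most $1/\sigma$. It satisfies $\mathbb Ee^{c|X-\mathbb EX|/\sigma}\leqslant2$ and $\mathbb P(X^2\leqslant s^2\mathbb EX^2)\leqslant Cs$ for $s>0$ (Lovász and Vempala 2007; Latała 1999).

**(F4)** If $\mathbf W=T\mathbf X+\mathbf G$, where $\mathbf G$ is an independent standard normal vector on the range of $T$, then
$$h(\mathbf X\mid\mathbf W)\geqslant h(\mathbf X)-\tfrac12\ln\det\left(I+T\,\mathrm{Cov}(\mathbf X)T^\top\right).$$
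Decomposing a law through such a noisy observation is a known device; see El Alaoui and Montanari (2022).

Let $T$ be strictly lower triangular, and let $j$ be the number of its singular values above $1/10$. Use the singular value decomposition to write $T=T_0+T_1$, where $T_1$ carries these $j$ values. Put $\Lambda=\sum_{i\leqslant j}\ln(1+4s_i(T))$. Then
$$j\leqslant3\Lambda,\qquad\Lambda+\|T_0\|_p^p\leqslant C\Delta_p(T)\quad(p=2,4). \tag{10}$$
The matrix $T_0$ is no longer triangular, but the next lemma limits the effect of this.

**Lemma B.1.** *(i) If $\Gamma$ is diagonal with entries in $[-1,1]$, then $|\ln\det(I-\Gamma T_0)|\leqslant2\Lambda$ and $|\mathrm{tr}\,\Gamma T_0|\leqslant\Lambda$.*

*(ii) The matrix $U=(I-T)^{-1}-I$ satisfies $\sum_{i\leqslant j}\ln(1+s_i(U))\leqslant9\Lambda$ and $\Delta_4(U)\leqslant C\Delta_4(T)$.*

*Proof.* (i) For complex $|\zeta|\leqslant2$, let $X_\zeta=\zeta(I-\zeta\Gamma T_0)^{-1}\Gamma T_1$. Then $s_i(X_\zeta)\leqslant4s_i(T_1)$. Triangularity gives
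$$1=\det(I-\zeta\Gamma T)=\det(I-\zeta\Gamma T_0)\det(I-X_\zeta).$$
So the harmonic function $\Lambda+\ln|\det(I-\zeta\Gamma T_0)|$ is nonnegative on the disc, and it equals $\Lambda$ at 0. By Harnack's inequality, its value at 1 is at most $3\Lambda$ and its gradient at 0 has norm at most $\Lambda$. These are the two claims.

(ii) Take $\Gamma=I$ and $X=X_1$, so that $I-T=(I-T_0)(I-X)$. By (i), $\det(I-X)\geqslant e^{-2\Lambda}$. The product of any subset of the singular values of $I-X$ is at most $e^\Lambda$. Any such product for $(I-X)^{-1}$ is therefore at most $e^{3\Lambda}$.

Since $1+s_i(U)\leqslant6\max\{1,s_i((I-X)^{-1})\}$, the sum in the first claim is at most $j\ln6+3\Lambda\leqslant9\Lambda$. Next, $U$ differs from $(I-T_0)^{-1}T_0$ by a matrix of rank at most $j$. Thus $s_{j+i}(U)\leqslant2s_i(T_0)$, and (10) gives the second claim. ∎

**Lemma B.2.** *Let $B=B_0+B_1$, where $B_1$ has rank $j$. If $\mathbf X$ has marginals $q_1,\dots,q_d$, then*
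$$-\ln\tau_0(r^*K)\geqslant-\mathrm{KL}(\mathbf X\|q)+\mathbb E\left[\mathbf X^\top B_0\mathbf X-\tfrac12|B_0\mathbf X|^2\right]-\tfrac12\ln\det\left(I+B_1\mathrm{Cov}(\mathbf X)B_1^\top\right)-\frac j2 .$$

*Proof.* The function $F(\mathbf a)=\ln\int\phi(\xi-B\xi+\mathbf a)w(r^*,\xi)\,\mathrm d\xi$ is concave, and $F(\mathbf0)=-\ln\tau_0(r^*K)$. Let $\mathbf W=B_1\mathbf X+\mathbf G$ as in (F4). Since the $q_k$ are centered, $\mathbb E\mathbf W=\mathbf0$. Jensen's inequality, followed by (F1) applied conditionally on $\mathbf W$, gives
$$F(\mathbf0)\geqslant\mathbb EF(\mathbf W)\geqslant h(\mathbf X\mid\mathbf W)+\mathbb E\ln w(r^*,\mathbf X)+\mathbb E\ln\phi(\mathbf X-B_0\mathbf X+\mathbf G).$$
Now apply (F4), expand the square, and use $q=\phi\,w(r^*,\cdot)$. ∎

## APPENDIX C: PROOF OF THEOREM 3.2

We treat the normal case first.

### C.1 The Upper Bound

Split $N=N_0+N_1$ as in Appendix B. Apply Lemma B.2 with $B_i=N_iV^{-1/2}$ and $\mathbf X\sim q$. This gives
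$$\ln\tau\leqslant-\mathrm{tr}(V^{1/2}N_0)+\tfrac12\|N_0\|_2^2+\tfrac12\Delta_2(N_1)+\tfrac j2 .$$
By Lemma B.1(i) and (10), the right-hand side is at most $C\Delta_2(N)$.

### C.2 The Lower Bound

**Lemma C.1.** *If the $X_k$ are independent and log-concave, with variances at least $v_k$, then $\mathbb Ee^{-|A\mathbf X|^2/2}\leqslant\exp(-c\,\Delta_2(AV^{1/2}))$ for every matrix $A$.*

*Proof.* By unimodality and (F3), the characteristic function $\varphi_k$ of $X_k$ satisfies $|\varphi_k(s)|\leqslant2/(\sqrt{v_k}|s|)$. The general inequality $1-|\varphi_k(2s)|^2\leqslant4(1-|\varphi_k(s)|^2)$ carries this down to small $s$. Together they give $|\varphi_k(s)|\leqslant(1+c_1v_ks^2)^{-1/2}$ for an absolute $c_1>0$.

Let $\mathbf a_k$ be the columns of $AV^{1/2}$, and let $\mathbf G$ and $\gamma$ be independent standard normal vectors. Then
$$\mathbb Ee^{-|A\mathbf X|^2/2}=\mathbb Ee^{i\mathbf G^\top A\mathbf X}\leqslant\mathbb E\prod_k\left(1+c_1(\mathbf a_k^\top\mathbf G)^2\right)^{-1/2}=\mathbb E\det\Big(I+c_1\sum_k\gamma_k^2\mathbf a_k\mathbf a_k^\top\Big)^{-1/2}.$$
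By the Cauchy–Binet formula, $\mathbf x\mapsto\ln\det(I+\sum_ke^{x_k}\mathbf a_k\mathbf a_k^\top)$ is convex, with partial derivatives in $[0,1]$. Choose $c_2$ so that $\mathbb E(\gamma_1^2/c_2)^{-1/4}=1$. The tangent plane at $x_k=\ln(c_1c_2)$ bounds the last determinant from below by
$$\det(I+c_1c_2AVA^\top)\prod_k(\gamma_k^2/c_2)^{\alpha_k},\qquad\alpha_k\in[0,1].$$
Weaken the exponent $-1/2$ to $-1/4$ and insert this bound. By Jensen's inequality, each random factor has expectation at most one. ∎

From now on, expectations are under the target law of $\xi$, which is log-concave. Let $\Psi_k(t)=t^2/2-D_k(t)$ be the cumulant function of $q_k$, and let $q_k^t(x)=q_k(x)e^{tx-\Psi_k(t)}$. Let $f_k$ be the target density of $\xi_k$ given $\xi_{<k}$, and put $\kappa_k=\mathrm{KL}(f_k\|q_k^{t_k})$. By (2) and the chain rule,
$$\ln\tau=\sum_kJ_k,\qquad J_k=\mathbb E\left[\kappa_k+D_k(t_k)\right]\geqslant0 .$$

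**Step 1: an active constraint pays for fluctuations of $t_k$.** Fix a $\delta$-active $k$ and drop the index. Let $\sigma(t)\leqslant1$ be the standard deviation of $q^t$, and put $\sigma=\sigma(0)$. By (F3), $|\Psi'''|\leqslant C(\Psi'')^{3/2}$. Hence $|1/\sigma(t)-1/\sigma|\leqslant C|t|$, which implies
$$(1+C|t|)^{-1}\leqslant\sigma(t)/\sigma\leqslant1+C|t|. \tag{11}$$
So $D''(t)=1-\sigma(t)^2\geqslant\delta/2$ for $|t|\leqslant c\delta$, and convexity gives $D(t)\geqslant c_\delta\min(t^2,|t|)$.

Let $b_k^2=\mathbb Et_k^2$. The variable $t_k$ is log-concave or identically zero, so (F3) yields
$$\ln(1+b_k^2)\leqslant\min(b_k^2,b_k)\leqslant C_\delta J_k. \tag{12}$$

**Step 2: comparison with a fixed density.** We claim that there is a nonrandom log-concave density $p_k$, with variance at least $v_k$, such that
$$\mathbb E\,\mathrm{KL}(f_k\|p_k)\leqslant C_\delta J_k. \tag{13}$$

If $b_k\leqslant1$, take $p_k=q_k$. By (F1), $\mathbb E[t\xi_k\mid\xi_{<k}]\leqslant\kappa+\Psi(2t)-\Psi(t)$. Therefore
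$$\mathrm{KL}(f_k\|q_k)\leqslant2\kappa+\Psi(2t)-2\Psi(t)\leqslant2\kappa+t^2,$$
and (12) gives (13).

If $b_k>1$, then (12) gives $1+\mathbb E|t|+\mathbb E\kappa\leqslant C_\delta J_k$. Take $p_k=\mathsf N(0,s^2)$ with $s^2=v_k+\mathbb E\xi_k^2$. Since $q^t\leqslant1/\sigma(t)$, inequality (11) gives
$$\mathbb E\,\mathrm{KL}(f_k\|p_k)\leqslant\mathbb E\kappa+C\,\mathbb E|t|+\ln(s/\sigma)+C .$$
It remains to bound $\ln(s/\sigma)$. By (11) and $\Psi''(t)\leqslant\sigma(t)$, the mean of $q^t$ has modulus at most $\sigma|t|(1+C|t|)$. Facts (F1) and (F3) then give
$$\mathbb E\left[|\xi_k|\,\middle|\,\xi_{<k}\right]\leqslant C\sigma(1+|t|)^2(1+\kappa).$$
By Jensen's inequality, $\mathbb E\ln(1+|\xi_k|/\sigma)\leqslant C_\delta J_k$. The last part of (F3), applied to $\xi_k$, turns this into $\ln(s/\sigma)\leqslant C_\delta J_k$. This proves (13).

**Step 3: the determinant.** Let $\mathcal A$ be the set of $\delta$-active indices. Conditioning reduces entropy, so (13) gives
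$$\mathrm{KL}\Big(\xi_{\mathcal A}\,\Big\|\prod_{k\in\mathcal A}p_k\Big)\leqslant C_\delta\ln\tau .$$
Let $B_{\mathcal A}$ and $N_{\mathcal A}$ consist of the rows in $\mathcal A$, and let $\Theta=\mathrm{diag}((1+b_k^2)^{-1/2})_{k\in\mathcal A}$. Let $\Pi$ project orthogonally away from the $m$ columns of $\Theta B_{\mathcal A}$ whose indices lie outside $\mathcal A$.

Put $A=\Pi\Theta B_{\mathcal A}$. Then $A\xi$ depends only on $\xi_{\mathcal A}$, and $\mathbb E|A\xi|^2\leqslant C_\delta\ln\tau$ by (12). Fact (F1) and Lemma C.1 now give
$$\Delta_2(\Pi\Theta N_{\mathcal A})\leqslant C_\delta\ln\tau .$$

We undo the three operations in turn.

- By interlacing, the left-hand side is at least $\sum_{i>m}\ln(1+s_i(\Theta N_{\mathcal A})^2)$.
- Let $Y=I+\Theta N_{\mathcal A}N_{\mathcal A}^\top\Theta$. Then $I+N_{\mathcal A}N_{\mathcal A}^\top\preceq\Theta^{-1}Y\Theta^{-1}$. The ordered eigenvalues of $\Theta^{-1}Y\Theta^{-1}$ exceed those of $Y$ by factors that are at least one and have product $\det\Theta^{-2}$. So removing $\Theta$ increases the sum by at most $\ln\det\Theta^{-2}$, which is at most $C_\delta\ln\tau$ by (12).
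- Finally, $s_i(N_{\mathcal A})\geqslant s_{i+m}(N)$.

This proves the lower bound.

### C.3 The Student Case

Use the $d+1$ coordinates $(r,\mathbf y-r\mathbf l)$, centered at the saddle point, and give the first one index 0. The region is now a translated orthant. The proposal has exactly the normal form of Section 2.2, with $q_0$ the centered version of $g_{\eta^*}$ and with $B$ replaced by
$$\begin{pmatrix}0&\mathbf0^\top\\-L^{-1}\mathbf l&B\end{pmatrix}.$$
The only difference is the extra log-concave factor $e^{-D_0(r)}\leqslant1$ in the target.

For the lower bound, $\ln\tau$ acquires the nonnegative term $\mathbb ED_0(R)$. Coordinate 0 has $t_0=0$, so (12) and (13) hold for it with $J_0=\kappa_0$ and $p_0=q_0$. We may therefore include it in $\mathcal A$.

For the upper bound, multiply $w$ by $e^{-D_0}$ in the proof of Lemma B.2. This adds $-(\nu-1)\,\mathbb E_{g_{\eta^*}}\ln(R/r^*)$ to the bound on $\ln\tau$. By (F3), that term is at most $C(\nu-1)$. ∎

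## APPENDIX D: PROOF OF THEOREM 3.3

### D.1 The Upper Bound

We show that for every $r>0$,
$$Z(r):=\int\phi(\xi-B\xi)\,w(r,\xi)\,e^{-D(r,B\xi)}\,\mathrm d\xi\leqslant\frac{e^{C\Delta}}{\tau_0(r^*K)^2}. \tag{14}$$
Under the proposal, $Z(r)=\mathbb E[e^{-2D}\mid R=r]$. So (2) gives $\rho^*\leqslant\tau^2\sup_rZ(r)$, and both upper bounds follow from (14) and (8).

Inequality (14) is trivial if $B=0$, so assume $\Delta>0$. Fix $r$, and let primes on $D$ denote derivatives in $\mathbf t$. Split $B=B_0+B_1$ as in Appendix B. For $\beta=0,1,2$ and $\mathbf a\in\mathbb R^d$, define
$$F_\beta(\mathbf a)=\ln\int\phi(\xi-\mathbf t)\,w(r,\xi)\,e^{(1-\beta)D(r,\mathbf t)}\,\mathrm d\xi,\qquad\mathbf t=B_0\xi+\mathbf a .$$
Let $\pi_\beta$ be the normalized integrand, with expectation $\mathbb E_\beta$. It is supported on a rectangle, where the Hessian of $-\ln\pi_\beta$ is at least $I-B_0-B_0^\top$. So $\pi_\beta$ is $0.8$-strongly log-concave.

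**Step 1: $\ln Z(r)\leqslant\sup F_2+C\Delta$.** Let $\xi$ have density proportional to the integrand of $Z(r)$. Then $\mathbf z=\xi-B\xi$ is 1-strongly log-concave, so $\mathrm{Cov}(\mathbf z)\preceq I$. The vector $B_1\xi$ is an orthogonal projection, of rank $j$, of $B\xi=(L-I)\mathbf z$.

Let $\mathbf W=B_1\xi+\mathbf G$. By (F4) and Lemma B.1(ii), $h(\xi\mid\mathbf W)\geqslant h(\xi)-9\Lambda$. Also $B_0\xi+\mathbf W=B\xi+\mathbf G$, and the log-integrand of $F_2$ has Hessian at least $-2I$ in $\mathbf t$. Applying (F1) conditionally on $\mathbf W$ gives
$$\mathbb EF_2(\mathbf W)\geqslant\ln Z(r)-9\Lambda-j .$$
The claim follows from (10).

**Step 2: $|F_0|\leqslant2\Lambda$ everywhere.** The integrand of $F_0$ is $\prod_k\gamma_k(\xi_k\mid t_k)$, where $\gamma_k(\cdot\mid t)$ is a truncated normal density. Each of its quantiles has derivative in $[0,1]$ with respect to $t$. Indeed, the quantile increases with $t$ by the monotone likelihood ratio property. The quantile minus $t$ is a quantile of a fixed normal law truncated to an interval that moves left, so it does not increase.

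Map $\xi$ to the vector of the $d$ distribution functions of $\gamma_k(\cdot\mid t_k)$ evaluated at $\xi_k$. Inverting this map means finding the fixed point of a contraction, since $s_1(B_0)\leqslant0.1$. The map is therefore a bijection from the open rectangle onto $(0,1)^d$.

Its Jacobian is $\det(I-\Gamma B_0)\prod_k\gamma_k$, where the diagonal matrix $\Gamma$ holds the quantile derivatives. The Jacobian integrates to one, so Lemma B.1(i) gives the claim.

**Step 3: $\sup F_2\leqslant2F_1(\mathbf a)+C\Delta$ for some $\mathbf a$.** Since $F_2\leqslant F_0\leqslant2\Lambda$, we can choose $\mathbf a$ with $F_2(\mathbf a)\geqslant\sup F_2-\Delta$. We have $\nabla^2F_\beta\succeq-2I$, and therefore
$$|\nabla F_\beta(\mathbf a)|^2\leqslant4\left(\sup F_\beta-F_\beta(\mathbf a)\right)\leqslant C\Delta,\qquad\beta=0,2 .$$
The map $\mathbf m(\xi)=\xi-\mathbf t+D'$ is $1.1$-Lipschitz, and
$$\nabla F_0=\mathbb E_0\mathbf m,\qquad\nabla F_2=\mathbb E_2\mathbf m-2\,\mathbb E_2D' .$$
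Let $\kappa=\mathrm{KL}(\pi_2\|\pi_0)$, which is finite. The transport inequality in (F2) gives $|\mathbb E_2\mathbf m-\mathbb E_0\mathbf m|^2\leqslant4\kappa$. Hence $|\mathbb E_2D'|^2\leqslant2\kappa+C\Delta$.

The other two inequalities in (F2), together with $0\preceq D''\preceq I$, now give
$$\kappa\leqslant2.5\,\mathbb E_2|B_0^\top D'|^2\leqslant2.5\left(0.01\,|\mathbb E_2D'|^2+1.25\,\|B_0\|_4^4\right)\leqslant0.05\,\kappa+C\Delta .$$
Thus $\kappa\leqslant C\Delta$. By (F1), at the point $\mathbf a$,
$$F_2-F_0=-2\,\mathbb E_2D-\kappa,\qquad F_1-F_0\geqslant-\mathbb E_2D-\kappa .$$
So $F_2\leqslant2F_1-F_0+\kappa$, and Step 2 gives the claim.

**Step 4: $F_1(\mathbf a)\leqslant-\ln\tau_0(r^*K)+C\Delta$.** We keep the copula of $\pi_1$ and replace its marginals by the $q_k$. Let $\xi\sim\pi_1$ and $\bar\xi=\xi-\mathbb E\xi$. Let $X_k$ be the increasing function of $\xi_k$ that has law $q_k$. Put
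$$\mathbf e=\mathbf X-\bar\xi,\qquad H=B_0+B_0^\top-B_0^\top B_0 .$$
Then $\mathbb E\mathbf e=\mathbf0$ and $s_1(H)\leqslant0.21$. Coordinatewise bijections preserve the relative entropy between a law and the product of its marginals, so $\mathrm{KL}(\mathbf X\|q)=\sum_kh(\xi_k)-h(\xi)$.

Use the equality case of (F1) and discard the squared mean of $\xi-\mathbf t$. This gives
$$F_1(\mathbf a)\leqslant-\mathrm{KL}(\mathbf X\|q)+\sum_k\mathcal E_k(r,\xi_k)+\tfrac12\mathbb E\,\bar\xi^\top H\bar\xi, \tag{15}$$
where
$$\mathcal E_k(r,Y)=h(Y)+\mathbb E\ln w_k(r,Y)+\mathbb E\ln\phi(Y-\mathbb EY).$$

By (F1) and (3), $\mathcal E_k\leqslant0$ always, and $\mathcal E_k(r^*,X_k)=0$. Follow $\mathcal E_k$ along the segment from $(r^*,X_k)$ to $(r,\xi_k)$. The entropy is concave along it, because the coupling is monotone (McCann 1997). The second term is affine, and the third has second derivative $-\mathbb Ee_k^2$. The initial slope cannot be positive, so
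$$\mathcal E_k(r,\xi_k)\leqslant-\tfrac12\mathbb Ee_k^2. \tag{16}$$

Next we control the change in the quadratic term. On its rectangle, $\ln\pi_1$ equals $-\frac12\xi^\top(I-H)\xi$ plus an affine function. So $x\mapsto\mathbb E[(H\bar\xi)_k\mid\xi_k=x]$ has derivative
$$H_{kk}+\mathrm{Var}\Big(\sum_{i\neq k}H_{ki}\xi_i\,\Big|\,\xi_k=x\Big).$$
By (F2), its modulus is at most $\omega_k=|H_{kk}|+1.25(H^2)_{kk}$. Lemma B.1(i) gives $\sum_k|(B_0)_{kk}|\leqslant\Lambda$. Consequently
$$\sum_k\omega_k^2\leqslant C\left(\Lambda+\|B_0\|_4^4\right)\leqslant C\Delta .$$
Each $e_k$ is a centered function of $\xi_k$, and $\mathrm{Var}\,\xi_k\leqslant1.25$. Hence $|\mathbb E\,\mathbf e^\top H\bar\xi|\leqslant C(\Delta\,\mathbb E|\mathbf e|^2)^{1/2}$. Also $|\mathbb E\,\mathbf e^\top H\mathbf e|\leqslant0.21\,\mathbb E|\mathbf e|^2$. Combining these bounds with (15) and (16), we obtain
$$F_1(\mathbf a)\leqslant-\mathrm{KL}(\mathbf X\|q)+\tfrac12\mathbb E\,\mathbf X^\top H\mathbf X-\tfrac14\mathbb E|\mathbf e|^2+C\Delta. \tag{17}$$

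Finally, $\mathrm{Cov}(\mathbf X)\preceq4\left(I+\frac12\mathrm{Cov}(\mathbf e)\right)$. For positive semidefinite $P$ and $Q$ we have $\det(I+P(I+Q))\leqslant\det(I+P)\det(I+Q)$. Therefore
$$\tfrac12\ln\det\left(I+B_1\mathrm{Cov}(\mathbf X)B_1^\top\right)\leqslant\Lambda+\tfrac14\mathbb E|\mathbf e|^2 .$$
Lemma B.2 and (17) now prove Step 4. Steps 1, 3 and 4 together give (14).

### D.2 The Lower Bound

The term $c\sqrt n$ was obtained in (9). For the other term, let $V$ now be any diagonal matrix with entries $v_k\in[0,1]$. Define $\xi$ recursively by $\xi=V\mathbf t+V^{1/2}\mathbf Z$ and $\mathbf t=B\xi$. Put
$$a_\beta(V)=\mathbb Ee^{-\beta\,\mathbf t^\top(I-V)\mathbf t/2}=\det(I+\beta\,T_V^\top T_V)^{-1/2},$$
where $T_V=(I-V)^{1/2}(I-BV)^{-1}BV^{1/2}$. Let $\varrho(V)=a_2(V)/a_1(V)^2$.

**The vertices are limits of rectangles.** Let $v_k=0$ on $S$ and $v_k=1$ elsewhere, and take $K^\varepsilon$ as in Appendix A. As $\varepsilon\downarrow0$, the normal proposal converges to the recursion above, and $D_k(t)\to(1-v_k)t^2/2$ locally uniformly. Hence $\rho_0^*(K^\varepsilon)\to\varrho(V)$.

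On a symmetric rectangle, $\rho_0(\mu)$ is even. It is also convex, being a constant times the target expectation of $e^{\psi_0}$. So it is minimized at $\mu^*=\mathbf0$.

In the student case, let $p$ be the target density of $R$. The Cauchy–Schwarz inequality gives, for all $(\eta,\mu)$,
$$\rho(\eta,\mu)\geqslant\int\frac{p(r)^2}{g_\eta(r)}\,\rho_0^*(K^{r\varepsilon})\,\mathrm dr\geqslant\left(\int p(r)\sqrt{\rho_0^*(K^{r\varepsilon})}\,\mathrm dr\right)^2 .$$
By (7), $R$ is stochastically smaller than $\chi_n$ under $p$. So in both cases $\sup_K\rho^{\rm opt}\geqslant\varrho(V)$ at every vertex $V$.

**The maximum of $\varrho$ is at a vertex.** When all $v_k>0$, a Gaussian integral gives
$$a_\beta^{-2}=\det V\,\det\left(V^{-1}-I+\Sigma^{-1}+(\beta-1)B^\top(I-V)B\right).$$
Thus $a_1^{-2}$ is affine in $v=v_k$. We claim that $a_2^{-2}$ is concave in $v$.

Let $\mathbf x$ be the $k$-th unit vector and $\mathbf b^\top$ the $k$-th row of $B$. For $\beta=2$, the matrix above is $Y+(1/v-1)\mathbf x\mathbf x^\top-v\mathbf b\mathbf b^\top$. Here $Y$ does not depend on $v$, and $Y\succeq\Sigma^{-1}\succeq(\mathbf x-\mathbf b)(\mathbf x-\mathbf b)^\top$.

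Put $\alpha_1=\mathbf x^\top Y^{-1}\mathbf x$, $\alpha_2=\mathbf b^\top Y^{-1}\mathbf b$ and $\alpha_3=\mathbf x^\top Y^{-1}\mathbf b$. Then $a_2^{-2}$ is a positive multiple of
$$\left(v+(1-v)\alpha_1\right)(1-v\alpha_2)+v(1-v)\alpha_3^2 .$$
The coefficient of $v^2$ is $\alpha_1\alpha_2-\alpha_3^2-\alpha_2$. It vanishes if $\mathbf b=\mathbf0$. Otherwise it is nonpositive, because
$$\alpha_1-\alpha_3^2/\alpha_2=\min_s\,(\mathbf x-s\mathbf b)^\top Y^{-1}(\mathbf x-s\mathbf b)\leqslant(\mathbf x-\mathbf b)^\top Y^{-1}(\mathbf x-\mathbf b)\leqslant1 .$$
So $\varrho^2$ is the square of an affine function divided by a positive concave one, and is therefore convex in each $v_k$. By continuity, its maximum over $[0,1]^d$ is attained at a vertex.

**Evaluation at $V=I/2$.** Here $T_V$ equals $T=(I-B/2)^{-1}-I$, and
$$\ln\varrho(I/2)=\frac12\sum_i\ln\left(1+\frac{s_i(T)^4}{1+2s_i(T)^2}\right)\geqslant c\,\Delta_4(T).$$
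The matrix $T$ is strictly lower triangular, and $-B/2=(I+T)^{-1}-I$. Lemma B.1(ii), applied to $-T$, gives $\Delta_4(B)\leqslant16\,\Delta_4(B/2)\leqslant C\Delta_4(T)$. Hence $\sup_K\rho^{\rm opt}\geqslant e^{c\Delta}$. ∎
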